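# The Worst-Case Attainable Accuracy of GMRESR: a Threshold at Inner Tolerance $\sqrt3/2$

Claude

*Autonomous unpublished manuscript*

The nested method GMRESR of Van der Vorst and Vuik converges in exact arithmetic whenever every inner iteration reduces its residual by a fixed factor $\alpha<1$. We determine how much of this survives in the standard model of floating point arithmetic, with unit roundoff $\varepsilon$. Up to logarithms and a power of the dimension, the method reaches a relative residual of order $(\varepsilon\kappa(A))^{\gamma}$. The explicit exponent $\gamma$ equals 1 for $\alpha\le\sqrt3/2$, is less than 1 beyond this threshold, and tends to 0 as $\alpha\to1$. Without truncation or restart this loss of accuracy is sharp in the model. For every $m\ge2$ it occurs with $m$ steps of GMRES as inner iteration, for suitable rounding errors, on matrices whose condition numbers are bounded in terms of $\alpha$ alone.

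KEY WORDS  GMRESR  Flexible GCR  Rounding errors  Attainable accuracy

## 1. Introduction

The GMRESR method [11] solves a nonsingular system $Ax=b$ by two nested iterations. The inner iteration, usually $m$ steps of GMRES, approximates the solution of $Ag=r_k$ for the current residual $r_k$. The outer iteration combines these approximations as in GCR [4]. Very little is required of the inner iteration. By the arguments in [11, section 4], any fixed reduction factor $\alpha<1$ excludes breakdown and gives $\|r_k\|\le\alpha^k\|r_0\|$. Accordingly, the relaxed LSQR-switch in [11, section 6] rejects an inner result only if its reduction factor is close to 1; the smallest threshold tried there is 0.9.

That analysis assumes exact arithmetic. For $m=1$ the method is GCR, whose rounding errors have been studied by Jiránek, Rozložník and Gutknecht [8]. They relate the attainable accuracy to the conditioning of the basis of normalized residuals, and show that this basis is well conditioned as long as the residuals decrease steadily. One might therefore expect every fixed $\alpha<1$ to be safe in finite precision too.

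We show that this fails for every $m\ge2$, and we find the exact extent of the failure. Let $\gamma=1$ for $\alpha\le\sqrt3/2$, and otherwise let $\gamma\in(0,1)$ solve

$$\gamma\,(1+\gamma)^{-1-1/\gamma}=1-\alpha^2. \tag{1.1}$$

We use the standard rounding error model and the start $x_0=0$.

- With any inner iteration that achieves the factor $\alpha$, and any truncation strategy, GMRESR reaches a true relative residual $O((\eta\ln^5(1/\eta))^\gamma)$, provided that $\eta=n^{3/2}\kappa(A)\varepsilon$ is small. Here $n$ is the order of $A$ (Theorem 3.1).
- For $\alpha>\sqrt3/2$ and $m\ge2$ there are systems of order $O(m\ln(1/\varepsilon))$, with $\kappa(A)$ bounded in terms of $\alpha$, on which every inner GMRES cycle of the untruncated, unrestarted method achieves the factor $\alpha$. Yet, for suitable admissible rounding errors, no iterate has a true relative residual below $\frac12\sqrt{1-\alpha^2}\,\varepsilon^\gamma$ (Theorem 4.1).

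The gap between true and updated residuals is a classical subject [5], and it has been considered for nested methods with inexact products in [10]. Rounding error bounds for the related method FGMRES are given in [1] and [3]. These depend on the preconditioner or on the computed basis, whereas we assume only an inner tolerance. Güttel and Nyman [6] recently found a threshold of another kind: in exact arithmetic, FGMRES is guaranteed to converge for inner tolerances up to $1/2$ and may stagnate beyond. GMRESR has no such convergence threshold. As far as we know, its accuracy threshold and the exponent (1.1) are new.

Section 2 explains where the threshold comes from. The upper bound is proved in section 3 and the lower bound in section 4. In section 5 we exhibit the same mechanism in IEEE double precision, with a fixed preconditioner as inner solver.

## 2. Error propagation in the outer iteration

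Let $A$ be real and nonsingular, and let $b\neq0$. Norms are 2-norms unless indicated otherwise. We write $g_k$ for the vector called $u_k^{(0)}$ in [11].

**GMRESR algorithm**

```
1. Start:    x_0 = 0;  r_0 = b;
2. Iterate:  for k = 0, 1, 2, ... do
                obtain g_k from an inner iteration for A g = r_k;
                v = g_k;  w = A g_k;
                for i in I_k, in increasing order, do
                    h_i = c_i^T w;  w = w - h_i c_i;  v = v - h_i u_i;
                c_k = w / ||w||;  u_k = v / ||w||;  t_k = c_k^T r_k;
                x_{k+1} = x_k + t_k u_k;  r_{k+1} = r_k - t_k c_k;
```

The index sets satisfy $I_0=\emptyset$ and $I_{k+1}\subset I_k\cup\{k\}$, so that any rule for discarding old vectors is allowed. By *full GMRESR(m)* we mean that $I_k=\{0,\dots,k-1\}$ and that $g_k$ results from $m$ steps of GMRES with zero initial guess.

In the *standard model* [7], each arithmetic operation or square root returns its exact result times $1+\delta$, with $|\delta|\le\varepsilon<1$. Any such choice of the numbers $\delta$ is called admissible.

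Put $\beta=\sqrt{1-\alpha^2}$. Our only assumption on the inner iteration is that the computed vectors satisfy

$$g_k\ne0,\qquad |r_k^TAg_k|\ge\beta\,\|r_k\|\,\|Ag_k\|. \tag{2.1}$$

This follows from $\|r_k-Ag_k\|\le\alpha\|r_k\|$ when $r_k\neq0$. Like the algorithm, it is insensitive to the scaling of $g_k$.

The following informal argument motivates the proofs. Suppose that the orthogonalization shortens $w$ by a factor $\mu$, and that the step shortens the residual by a factor $\lambda$. In exact arithmetic $r_k$ is orthogonal to the stored $c_i$, so (2.1) reads $\mu\sqrt{1-\lambda^2}\ge\beta$. Errors in the relations $Au_i=c_i$ may grow by $1/\mu$ per step, while the weights $t_k$ with which they enter $x_k$ decay by $\lambda$. The net growth factor satisfies

$$\frac\lambda\mu\le\frac{\lambda\sqrt{1-\lambda^2}}{\beta}\le\frac1{2\beta},$$

and the last bound exceeds 1 precisely when $\alpha>\sqrt3/2$.

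To describe what happens beyond this point, note that

$$\max_{0\le p\le1}p(1-p^\gamma)=\gamma(1+\gamma)^{-1-1/\gamma}.$$

For $\gamma\in(0,1]$ this function increases strictly and continuously from 0 to $1/4$. Hence $\gamma=\gamma(\alpha)$ is well defined, and $p(1-p^\gamma)\le\beta^2$ for every $\alpha\in(0,1)$. Taking $p=\mu^2$ we obtain

$$1-\beta^2/\mu^2\le\min(\alpha^2,\mu^{2\gamma})\qquad(0<\mu\le1). \tag{2.2}$$

Table 1 shows how quickly the exponent falls.

*Table 1. Approximate values of $\gamma$, and of $\varepsilon^\gamma$ for $\varepsilon=2^{-53}$*

| $\alpha$ | $\le\sqrt3/2$ | 0.90 | 0.95 | 0.97 | 0.99 |
|---|---|---|---|---|---|
| $\gamma$ | 1 | 0.69 | 0.30 | 0.17 | 0.056 |
| $\varepsilon^\gamma$ | $10^{-16}$ | $10^{-11}$ | $10^{-5}$ | $2\cdot10^{-3}$ | $0.1$ |

## 3. An upper bound for the attainable residual

In this section all vectors of the algorithm are the computed ones. The symbol $O(a)$ denotes a scalar or vector of norm at most $a$ times a constant that depends only on $\alpha$. The estimates are homogeneous in $b$, so in the proofs we take $\|b\|=1$. We put $\rho_k=\|r_k\|$ and $\eta=n^{3/2}\kappa(A)\varepsilon$.

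For small $\eta$ we have the standard bounds [7, chapter 3]

$$\mathrm{fl}(x^Ty)=x^Ty+O(n\varepsilon\|x\|\|y\|),\qquad \mathrm{fl}(x+ay)=x+ay+O(\varepsilon\|x\|+\varepsilon\|ay\|),$$

$$\mathrm{fl}(\|x\|)=(1+O(n\varepsilon))\|x\|,\qquad \mathrm{fl}(Ag)=Ag+O(\eta\|Ag\|).$$

In particular $\|c_i\|=1+O(\eta)$.

Let $C_k$ and $U_k$ have the columns $c_i$ and $u_i$, $i\in I_k$. Let $T_k$ be the strictly upper triangular part of $C_k^TC_k$, and define

$$F_k=AU_k-C_k,\qquad E_k=\begin{pmatrix}F_k\\T_k\end{pmatrix},\qquad \Delta_k=\|b-Ax_k-r_k\|+\|C_k^Tr_k\|.$$

Empty matrices have norm zero. The use of $T_k$ goes back to Björck [2]. It turns out that $F_k$ and $T_k$ obey the same recurrence, which leads to the following description of one step.

**Lemma 3.1.** *There is a $\delta_0=\delta_0(\alpha)>0$ with the following property. Let $\|b\|=1$, let $k<K$ be integers, and put $\zeta=K^{3/2}\eta$. Suppose that (2.1) holds in step $k$ and that*

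$$\zeta\le\delta_0,\qquad\|E_k\|\le1,\qquad0<\rho_k\le2,\qquad\Delta_k\le\delta_0\rho_k.$$

*Then step $k$ does not break down, and there is a $\mu_k\in[\beta/3,1]$ such that*

$$\|E_{k+1}\|\le(\|E_k\|+O(\zeta))/\mu_k, \tag{3.1}$$

$$\Delta_{k+1}\le\Delta_k+O(\rho_k\|E_k\|+\zeta), \tag{3.2}$$

$$\rho_{k+1}^2/\rho_k^2\le1-\beta^2/\mu_k^2+O(\zeta+\Delta_k/\rho_k). \tag{3.3}$$

*Proof* Let $z=\mathrm{fl}(Ag_k)$. By homogeneity in $g_k$ we may assume $\|z\|=1$. Then $g_k=O(\|A^{-1}\|)$ and $|z^Tr_k|\ge(\beta-O(\eta))\rho_k$. From $\|F_k\|\le1$ we also have $u_i=O(\|A^{-1}\|)$ for $i\in I_k$.

One pass through the orthogonalization loop replaces $w$ by

$$w'=w-h_ic_i+O(\eta\|w\|),\qquad\text{where } h_i=c_i^Tw+O(\eta\|w\|).$$

It follows that

$$c_i^Tw'=O(\eta\|w\|),\qquad\|w'\|^2+h_i^2=(1+O(\eta))\|w\|^2. \tag{3.4}$$

There are fewer than $K$ passes, so all intermediate vectors $w$ are $O(1)$. From now on $w$ and $v$ denote the final vectors, and $h=(h_i)_{i\in I_k}$. Summation gives

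$$z=C_kh+w+O(\zeta),\qquad\|h\|^2+\|w\|^2=1+O(\zeta). \tag{3.5}$$

Summing only over the passes after pass $i$, and using (3.4), we find

$$c_i^Tw=-\sum_{l\in I_k,\ l>i}h_l\,c_i^Tc_l+O(K\eta).$$

Since $\|h\|_1=O(\sqrt K)$, all intermediate vectors $v$ are $O(\sqrt K\|A^{-1}\|)$. The rounding errors in their updates add up to $O(K^{3/2}\varepsilon\|A^{-1}\|)$, so that $Av=z-AU_kh+O(\zeta)$. With (3.5), these two relations become

$$C_k^Tw=-T_kh+O(\zeta),\qquad Av-w=-F_kh+O(\zeta). \tag{3.6}$$

Put $\xi=\zeta+\Delta_k/\rho_k$. The inner product of the first relation in (3.5) with $r_k$ yields

$$|w^Tr_k|\ge(\beta-O(\xi))\rho_k. \tag{3.7}$$

For small $\delta_0$ this gives $\|w\|\ge\beta/2$, so there is no breakdown. Moreover

$$\mu_k:=\frac{\|w\|}{(\|h\|^2+\|w\|^2)^{1/2}}=(1+O(\zeta))\|w\|$$

lies in $[\beta/3,1]$.

By (3.6) we have $Av=O(1)$. The normalization therefore produces $c_k=w/\|w\|+O(\eta)$ and $Au_k=Av/\|w\|+O(\zeta)$. Since $\|C_k\|=O(\sqrt K)$, we obtain from (3.6)

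$$a:=\begin{pmatrix}Au_k-c_k\\C_k^Tc_k\end{pmatrix}=-E_k\frac h{\|w\|}+O(\zeta).$$

In particular $a=O(\|E_k\|+\zeta)$ and $u_k=O(\|A^{-1}\|)$. Apart from a zero row, $E_{k+1}$ is a submatrix of $(E_k,\ a)$. The matrix $(I,\ -h/\|w\|)$ has norm at most $1/\mu_k$, and (3.1) follows.

The update of $r_k$ is one more pass of the type (3.4). Hence

$$c_k^Tr_{k+1}=O(\eta\rho_k),\qquad\rho_{k+1}^2=\rho_k^2-t_k^2+O(\eta\rho_k^2).$$

By (3.7) we have $|t_k|\ge(\beta/\mu_k-O(\xi))\rho_k$, which proves (3.3).

Finally $\|Ax_k\|\le1+\rho_k+\Delta_k$, so that $x_k=O(\|A^{-1}\|)$. Consequently

$$b-Ax_{k+1}-r_{k+1}=b-Ax_k-r_k-t_k(Au_k-c_k)+O(\eta),$$

$$C_k^Tr_{k+1}=C_k^Tr_k-t_kC_k^Tc_k+O(\zeta).$$

Together with $t_k=O(\rho_k)$ and the bounds for $a$ and $c_k^Tr_{k+1}$, these give (3.2). ■

We now use (2.2) to show that the errors can grow only as fast as the decrease of the residual permits. A similar balance between loss of orthogonality and convergence underlies the stability of modified Gram–Schmidt GMRES [9].

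**Theorem 3.1.** *For every $\alpha\in(0,1)$ there is a constant $D$ with the following property. Let $0<tol<1$ and $K=\lceil\ln(2/tol)/\ln(1/\alpha)\rceil$, and suppose that*

$$DK^5\,n^{3/2}\kappa(A)\,\varepsilon\le tol^{1/\gamma}. \tag{3.8}$$

*Run GMRESR, with any sets $I_k$ as in section 2 and any admissible rounding errors, up to the first $k$ with $\|r_k\|\le tol\,\|b\|$. If (2.1) holds in each step, then there is no breakdown, the process stops with $k\le K$, and*

$$\|b-Ax_k\|\le2\,tol\,\|b\|.$$

*Proof* Put $\zeta=K^{3/2}\eta$ and $\omega=K^2\zeta\,tol^{-1/\gamma}$. By (3.8) we have $\zeta\le\omega\le1/(DK)$. Let $G_k=(\mu_0\cdots\mu_{k-1})^{-1}\ge1$. We claim that, for all $k\le K$ reached by the process,

$$\rho_k\le2\min(\alpha^k,G_k^{-\gamma}),\qquad\|E_k\|\le M_1k\zeta G_k,\qquad\Delta_k\le M_2kK\zeta\,tol^{1-1/\gamma}. \tag{3.9}$$

Here $M_1$ is the constant in (3.1). The constant $M_2$ is chosen next, and $D$ last.

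The claim is clear for $k=0$. Suppose that it holds up to some $k<K$ with $\rho_k>tol$. Then $G_k\le(2/\rho_k)^{1/\gamma}$. Since $1-1/\gamma\le0$, it follows that

$$\rho_k\|E_k\|\le2^{1/\gamma}M_1K\zeta\,tol^{1-1/\gamma},\qquad\|E_k\|\le2^{1/\gamma}M_1\omega,\qquad\Delta_k/\rho_k\le M_2\omega. \tag{3.10}$$

For large $D$, Lemma 3.1 therefore applies. The second bound of (3.9) for $k+1$ follows from (3.1). The third follows from (3.2) and (3.10), if $M_2$ is large enough in terms of $\alpha$ and $M_1$.

For the first bound we combine (3.3) with (2.2). Since $\min(\alpha,\mu_k^\gamma)$ is bounded away from zero,

$$\rho_{k+1}\le(1+O(\omega))\min(\alpha,\mu_k^\gamma)\,\rho_k.$$

The same holds for the earlier steps, and $(1+O(\omega))^K\le2$ for large $D$. This completes the induction.

As $2\alpha^K\le tol$, the process stops with $k\le K$. At that point $\|b-Ax_k\|\le\rho_k+\Delta_k\le(1+M_2\omega)\,tol\le2\,tol$. ■

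For small $\eta$, condition (3.8) admits a value of $tol$ of order $(\eta\ln^5(1/\eta))^\gamma$. This is the bound stated in the introduction.

## 4. A matching lower bound

Fix $\alpha\in(\sqrt3/2,1)$, so that $0<\gamma<1$. We first choose directions for the outer iteration that make the estimates of section 3 sharp. Then we construct a well-conditioned matrix for which the inner GMRES iteration delivers exactly these directions.

In this section "bounded" and $O(\cdot)$ refer to constants that depend only on $\alpha$. A basis is called *well conditioned* if its matrix and the inverse of that matrix have bounded norms.

### 4.1. The outer iteration

Define

$$\lambda=(1+\gamma)^{-1/2},\qquad\mu=\lambda^{1/\gamma},\qquad\nu=\sqrt{1-\mu^2}.$$

Then

$$\lambda=\mu^\gamma>\mu,\qquad\mu^2(1-\lambda^2)=\beta^2,\qquad\nu^2\ge\tfrac12,\qquad\lambda\mu<\nu^2. \tag{4.1}$$

The second relation is (1.1), and the third follows from $(1+\gamma)^{1/\gamma}\ge2$. For the last one put $\sigma=-\ln\mu$ and $\tau=-\ln\lambda=\gamma\sigma<\sigma$. From $\gamma=e^{2\tau}-1$ we get $2\sigma=\lambda\tau/\sinh\tau$, and so

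$$\frac{\nu^2}\mu=2\sinh\sigma=\lambda\,\frac\tau{\sinh\tau}\,\frac{\sinh\sigma}\sigma>\lambda.$$

Let $N$ be odd, and let $W$ have the orthonormal basis $e_0,\dots,e_N$. We write $v[i]=e_i^Tv$. Define

$$y_k=\sum_{i=k}^N\lambda^{i-k}e_i\quad(0\le k\le N),\qquad y_{N+1}=0,$$

$$z_0=q_1=e_0,\qquad z_k=\mu e_k-\nu q_k,\qquad q_{k+1}=\nu e_k+\mu q_k\quad(1\le k\le N).$$

The last two formulas describe a plane rotation. Hence $z_1,\dots,z_k,q_{k+1}$ is an orthonormal basis of $\mathrm{span}\{e_0,\dots,e_k\}$. We have $z_0^Ty_0=1$, and $z_k^Ty_k=\mu$ for $k\ge1$. Finally put

$$s_k=y_k-(z_k^Ty_k)z_k.$$

Up to scaling, $y_k$ will be the outer residual, $z_k$ the vector $Ag_k$, and $s_k$ the final inner residual. The coordinates of $v\in W$ in the basis $y_0,\dots,y_N$ are $v[i]-\lambda v[i-1]$, with $v[-1]=0$. Since $\lambda<1$, this basis is well conditioned.

The next lemma collects the properties needed for the construction of $A$.

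**Lemma 4.1.** *(a) We have $s_k^Tz_l=0$ for $1\le l\le k$, and $|s_k^Tz_{k+1}|$ is bounded away from zero for $0\le k<N$.*

*(b) The vectors $y_k$ ($k$ even) and $z_l$ ($l$ odd), with indices in $\{0,\dots,N\}$, form a well-conditioned basis of $W$.*

*(c) For even $k$, let $\chi_{lk}$ be the coefficient of $z_l$ when $z_k$ is expanded in this basis. Then $\chi_{lk}=0$ for $l>k+1$, and $|\chi_{k+1,k}|\ge\lambda\mu/2$.*

*Proof* (a) By definition $s_k\perp z_k$. For $1\le l<k$, both $y_k$ and $z_k$ are orthogonal to $z_l$. Furthermore $s_0^Tz_1=\lambda\mu$. For $k\ge1$ we have $s_k^Tz_{k+1}=y_k^Tz_{k+1}=\lambda\mu-\nu^2$, which is nonzero by (4.1).

(b) Let $B_{il}=z_l[i]-\lambda z_l[i-1]$ be the coordinates of $z_l$ in the basis $y_0,\dots,y_N$. The matrix $B$ is bounded and upper Hessenberg. Its principal submatrix $B_o$ with odd indices is therefore upper triangular. Since $z_l[l]=\mu$, $z_1[0]=-\nu$ and $z_l[i]=-\nu^2\mu^{l-1-i}$ for $1\le i<l$, we find

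$$B_{11}=\mu+\lambda\nu,\qquad B_{ll}=\mu+\lambda\nu^2\ \ (l\ge3),\qquad B_{il}=-\nu^2(1-\lambda\mu)\mu^{l-1-i}\ \ (3\le i<l).$$

In the part of $B_o$ with indices at least 3, the off-diagonal absolute row and column sums are at most

$$\nu^2(1-\lambda\mu)(\mu+\mu^3+\cdots)=\mu(1-\lambda\mu)<\mu.$$

That part thus has an inverse of norm at most $1/(\lambda\nu^2)$. Since $B_o$ is bounded and triangular, with $B_{11}\ge\mu$, its inverse is bounded too. In the coordinates $y_0,\dots,y_N$, with the even indices first, the vectors in (b) form a bounded block triangular matrix with diagonal blocks $I$ and $B_o$. This proves (b).

(c) Comparison of the odd coordinates gives $B_o(\chi_{lk})_{l\text{ odd}}=(B_{lk})_{l\text{ odd}}$. The right-hand side vanishes for $l>k+1$. By back substitution so does $\chi_{lk}$, and $\chi_{k+1,k}=B_{k+1,k}/B_{k+1,k+1}$. The numerator is $-\lambda\mu$, or $-\lambda$ if $k=0$, and the denominator lies in $(0,2]$. ■

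### 4.2. The inner iteration

The result of an inner GMRES cycle can be prescribed by letting $A$ carry the starting vector along a chain of new orthonormal vectors to the desired direction; see [6, Theorem 4.2]. That device alone is not enough here. It would map orthonormal vectors to $z_0,\dots,z_N$, and $z_0$ lies at distance $\mu^N$ from the span of the others. We would get $\kappa(A)\ge\mu^{-N}$, and a loss of accuracy would be no surprise.

We therefore use such chains only for odd indices, and close the even chains into slightly perturbed cycles. A bounded similarity transformation then restores the minimal residual property.

**Lemma 4.2.** *For every $m\ge2$ and every odd $N$ there is a matrix $A$, acting on a space of dimension $(2m-1)(N+1)/2$ that contains $W$, such that:*

*(a) $\|A\|$ and $\|A^{-1}\|$ are bounded, independently of $m$ and $N$;*

*(b) for $0\le k\le N$, $m$ steps of GMRES for $Ag=y_k$, with zero initial guess, yield $Ag=(z_k^Ty_k)z_k$.*

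*Proof* Put $m_k=m$ for odd $k$ and $m_k=m-1$ for even $k$. Extend $W$ by orthonormal vectors $f_{k,j}\perp W$, for $0\le k\le N$ and $1\le j<m_k$, and write $f_{k,0}=y_k$. Define $V_0$ by

$$V_0f_{k,j}=f_{k,j-1}\ \ (1\le j<m_k),\qquad V_0z_l=f_{l,m-1}\ \ (l\text{ odd}),\qquad V_0y_k=f_{k,m-2}\ \ (k\text{ even}).$$

By Lemma 4.1(b), the vectors on which $V_0$ is prescribed form a well-conditioned basis. Their images are the vectors $f_{k,j}$ with $0\le j<m_k$, which form another one. Hence $V_0$ and $V_0^{-1}$ are bounded.

Let $L$ map $y_k$ to $z_k$ for even $k$, and let it annihilate the other vectors of the first basis. Then $L$ is bounded. For small $\theta>0$, the map $V\mapsto V_0-\theta V^2L$ is a contraction of the ball $\|V-V_0\|\le1$ into itself. Its fixed point satisfies

$$V=V_0-\theta V^2L,\qquad\|V-V_0\|=O(\theta).$$

For small $\theta$ the inverse $\hat A=V^{-1}$ exists and is bounded. The smallness required of $\theta$ depends only on $\alpha$.

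The matrices $V$ and $V_0$ agree on the null space of $L$, and $Vy_k=f_{k,m-2}-\theta V^2z_k$ for even $k$. Therefore

$$\hat A^jy_k=f_{k,j}\ \ (j<m_k),\qquad\hat A^my_l=z_l\ \ (l\text{ odd}),\qquad\hat A^{m-1}y_k=y_k+\theta Vz_k\ \ (k\text{ even}). \tag{4.2}$$

With numbers $d_l$ still to be chosen, let

$$X=\sum_{l\text{ odd}}d_l\,z_lf_{l,m-1}^T,\qquad A=(I+X)\hat A(I-X).$$

Then $X$ vanishes on $W$, $X^2=0$ and $\|X\|=\max|d_l|$. In particular $A^jy_k=(I+X)\hat A^jy_k$. From (4.2) we obtain $A^my_k=z_k$ for odd $k$, and $A^my_k=Ay_k+\theta z_k$ for even $k$. In both cases

$$\mathrm{span}\{Ay_k,\dots,A^my_k\}=\mathrm{span}\{Ay_k,\dots,A^{m-1}y_k,z_k\}.$$

GMRES makes $Ag$ the orthogonal projection of $y_k$ onto this space. Since $s_k\perp z_k$, assertion (b) follows once we have

$$s_k^TA^jy_k=0\qquad(1\le j\le m-1). \tag{4.3}$$

For $1\le j\le m-2$ this holds because $A^jy_k=f_{k,j}\perp W$. For $j=m-1$ and odd $k$ it holds because $A^{m-1}y_k=f_{k,m-1}+d_kz_k$. For $j=m-1$ and even $k$, it is equivalent by (4.2) to

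$$\sum_{l\text{ odd}}M_{kl}\,d_l=-\theta^{-1}s_k^Ty_k-s_k^TVz_k,\qquad M_{kl}=(s_k^Tz_l)(f_{l,m-1}^TVz_k). \tag{4.4}$$

This is a square linear system of order $(N+1)/2$.

If $V$ is replaced by $V_0$, its matrix becomes $M^0_{kl}=(s_k^Tz_l)\chi_{lk}$. By Lemma 4.1, the first factor vanishes for $l<k$ and the second for $l>k+1$. The remaining entries $M^0_{k,k+1}$ are bounded away from zero in modulus. Thus $M^0$ is a diagonal matrix with bounded inverse.

The $z_l$ with odd $l$ are orthonormal, and so are the $f_{l,m-1}$. The Cauchy–Schwarz inequality gives

$$\sum_{l\text{ odd}}|M_{kl}-M^0_{kl}|\le\|s_k\|\,\|(V-V_0)z_k\|=O(\theta).$$

We now fix $\theta=\theta(\alpha)$ so small that $M$ is invertible with $\|M^{-1}\|_\infty$ bounded. Then (4.4) has a solution with $\max|d_l|$ bounded, and (4.3) holds. Since $A^{-1}=(I+X)V(I-X)$, assertion (a) follows as well. ■

### 4.3. The effect of rounding

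The vectors $u_k$ and $x_k$ never enter the computation of $c_k$ and $r_k$. An error in $u_0$ is therefore invisible in the updated residuals, and its propagation can be computed exactly.

**Theorem 4.1.** *Let $\sqrt3/2<\alpha<1$. There is a constant $\kappa_\alpha$ such that for every $m\ge2$ and every $\varepsilon\in(0,\frac12)$ there is a system $Ax=b$, of order $O(m\ln(1/\varepsilon))$ and with $\kappa(A)\le\kappa_\alpha$, on which full GMRESR(m) behaves as follows for a suitable choice of admissible rounding errors.*

*(a) Every inner iteration gives $\|r_k-Ag_k\|<\alpha\|r_k\|$. The updated residuals coincide with those of exact arithmetic and reach zero.*

*(b) Every iterate satisfies*

$$\|b-Ax_k\|\ge\tfrac12\sqrt{1-\alpha^2}\;\varepsilon^\gamma\,\|b\|.$$

*Proof* Let $N$ be the least positive odd integer with $\mu^N\le\varepsilon$. Take $A$ from Lemma 4.2 and $b=y_0$. Let each division in the formation of $u_0$ have relative error $\varepsilon$, and let all other operations be exact.

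(a) Suppose that $r_k=\lambda^ky_k$ and that $c_i=e_i$ for $i<k$, as is true for $k=0$. By Lemma 4.2, $Ag_k$ is a positive multiple of $z_k$. Hence $c_k=e_k$, $t_k=\lambda^k$ and $r_{k+1}=\lambda^{k+1}y_{k+1}$. In particular $r_{N+1}=0$. Since $\|y_k\|^2<1/(1-\lambda^2)$, it follows from (4.1) that

$$\frac{\|r_k-Ag_k\|^2}{\|r_k\|^2}=1-\frac{(z_k^Ty_k)^2}{\|y_k\|^2}<1-\mu^2(1-\lambda^2)=\alpha^2.$$

(b) We have $Au_0=(1+\varepsilon)e_0$, and for $k\ge1$ the algorithm gives

$$\mu Au_k=z_k+\nu\sum_{i<k}q_k[i]\,Au_i.$$

Therefore $Au_k=e_k+\varepsilon p_ke_0$, where $p_0=1$, $p_k=(\nu/\mu)\pi_k$ and $\pi_k=\sum_{i<k}q_k[i]p_i$. Now $\pi_1=1$ and

$$\pi_{k+1}=\nu p_k+\mu\pi_k=\pi_k/\mu,$$

so that $p_k=\nu\mu^{-k}$ for $k\ge1$. For $1\le k\le N+1$ we obtain

$$b-Ax_k=\lambda^ky_k-\varepsilon\Gamma_ke_0,\qquad\Gamma_k=1+\nu\sum_{i=1}^{k-1}(\lambda/\mu)^i\ge\nu\mu\,(\lambda/\mu)^k. \tag{4.5}$$

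The two terms of this residual are orthogonal.

If $\mu^k>\varepsilon$, which includes the case $k=0$, then $k<N$ and $\|b-Ax_k\|\ge\lambda^k=\mu^{\gamma k}>\varepsilon^\gamma$. If $\mu^k\le\varepsilon$, then

$$\|b-Ax_k\|\ge\nu\mu\,\varepsilon\,(\mu^k)^{\gamma-1}\ge\nu\mu\,\varepsilon^\gamma.$$

Since $\|b\|\le(1-\lambda^2)^{-1/2}$, the relative residual is in both cases at least $\nu\beta\varepsilon^\gamma\ge\frac12\beta\varepsilon^\gamma$. ■

**Corollary 4.1.** *For $\alpha>\sqrt3/2$, Theorem 3.1 becomes false if $\gamma$ is replaced by any larger exponent. This remains so if the theorem is restricted to full GMRESR(m), for any fixed $m\ge2$, and to matrices with $\kappa(A)\le\kappa_\alpha$.*

*Proof* Let $\gamma<\gamma''<\gamma'$, and take $tol=\varepsilon^{\gamma''}$ for the systems of Theorem 4.1. For fixed $m$, both $n$ and $K$ grow logarithmically in $1/\varepsilon$. Hence (3.8) with the exponent $\gamma'$ holds for small $\varepsilon$. The conclusion $\|b-Ax_k\|\le2\varepsilon^{\gamma''}\|b\|$ would contradict Theorem 4.1(b). ■

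**Remarks**

1. By Theorem 4.1(a), the LSQR-switch is never activated in these examples. Neither is its relaxed form, for any threshold of at least $\alpha$.
2. The $c_k$ are exactly orthonormal, so reorthogonalization does not help.
3. The proof applies to every larger odd $N$. By (4.5), the true residual of the final iterate then tends to infinity with $N$, although its updated residual is zero and $\kappa(A)\le\kappa_\alpha$.

## 5. An example in IEEE arithmetic

In Theorem 4.1 the rounding errors were chosen within the standard model. We now show that actual rounding can trigger the same mechanism. The example is not extremal, and its inner solver is a fixed, ill-conditioned tridiagonal preconditioner instead of GMRES. In return, the computation can be followed by hand.

We use IEEE double precision with rounding to nearest, so that $\varepsilon=2^{-53}$. There are no fused operations, and vectors are normalized by componentwise division. Let $S$ be the lower shift matrix of order 61, with indices $0,\dots,60$. Take

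$$A=49I,\qquad b[i]=2^{-i},\qquad g_k=(I-4S^T)\big((I-\tfrac12S)r_k\big).$$

**Lemma 5.1.** *Suppose that $k-1\in I_k$ for all $k\ge1$. Then (2.1) holds in every step with $\alpha=0.98$, and $r_{61}=0$. However, $\|b-Ax_k\|\ge2^{-27}$ for all $k\le61$, and $\|b-Ax_{61}\|>100$.*

*Proof* By induction, the following quantities are computed without error (with $e_{-1}=0$):

$$r_k=\sum_{i=k}^{60}2^{-i}e_i,\qquad g_k=2^{-k}(e_k-4e_{k-1}),\qquad c_k=e_k,\qquad t_k=2^{-k}.$$

The only nonzero orthogonalization coefficient is $h_{k-1}=-196\cdot2^{-k}$, and the final $w$ has norm $49\cdot2^{-k}$. The cosine of the angle between $r_k$ and $Ag_k$ is at least $\sqrt{3/68}$, which exceeds $\sqrt{1-0.98^2}$.

Let $a_k=u_k[0]$. Since $2^{58}\equiv23\pmod{49}$, the number $a_0=\mathrm{fl}(1/49)$ satisfies $49a_0=1-23\cdot2^{-58}$. This gives the familiar identity $\mathrm{fl}(49a_0)=1-\varepsilon$, from which $a_1=-4\varepsilon a_0$. For $k\ge2$ we have $a_k=4a_{k-1}(1+\delta)(1+\delta')$ with $|\delta|,|\delta'|\le\varepsilon$. Hence

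$$49a_k\le-0.99\cdot4^k\varepsilon\qquad(1\le k\le60).$$

Rounding is monotone, so $x_k[0]\le x_1[0]=a_0$ for $k\ge1$. It follows that

$$x_{k+1}[0]\le\mathrm{fl}(a_0+2^{-k}a_k)\le(1+\varepsilon)a_0+(1-\varepsilon)2^{-k}a_k,$$

and therefore $(b-Ax_{k+1})[0]\ge(0.98\cdot2^k-1)\varepsilon$. This exceeds $2^{-27}$ for $k\ge27$, and it exceeds 100 for $k=60$. For the remaining iterates $x_k$, $k\le27$, we have $x_k[k]=0$ and thus $(b-Ax_k)[k]=2^{-k}\ge2^{-27}$. ■

## 6. Conclusions

In exact arithmetic every inner tolerance $\alpha<1$ makes GMRESR converge. In the standard rounding error model, a residual of order $\varepsilon\kappa(A)$, up to logarithms and a power of the dimension, is guaranteed for $\alpha\le\sqrt3/2$. For full GMRESR($m$) with $m\ge2$ this range cannot be enlarged, and beyond it the worst-case exponent of $\varepsilon$ is exactly the solution of (1.1). The loss need not show in the updated residuals, so the true residual should be checked whenever weaker inner results are accepted.

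Our lower bound is a worst-case statement, and we have not tried to make the constant $\kappa_\alpha$ small. In the examples the factor $\alpha$ is achieved for the residuals that occur; we do not claim it for all right-hand sides. The sharp exponents for truncated variants and for symmetric matrices remain open.
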